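# Change-point analysis of textual data: the sharp detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the constant, how small a change in word probabilities can be detected in a corpus of independent words with arbitrary deterministic monthly totals. Neither the location of the change nor the word probabilities are known. Let $M$ be the number of words, $V$ the number of word categories, $n$ the number of words on the shorter side of the change, and $r$ the $\ell_1$ size of the change. The spread of the words over time enters only through a number $N$ of dyadic scales, which we assume tends to infinity. If $V/\log N\to\infty$, the minimax boundary is $nr^2=2\psi(M/V)\sqrt{V\log N}$. The function $\psi$ is given by a variational formula, exceeds one, tends to one at infinity, and satisfies $\psi(\gamma)\sim(e\gamma)^{-1/2}$ at zero. If $V/\log N\to0$, the boundary is $nr^2=2\log N$. We also bound the cost of the cumulative-word trimming of Milošević and Perović. With a fixed vocabulary and exponentially growing monthly totals, every test based on the trimmed partial sums misses some changes of unit size throughout essentially the first half of the observation period.

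**Keywords:** multinomial data; minimax testing; large vocabulary; closeness testing; CUSUM statistics

## 1 Introduction

A change-point test for a stream of documents has to work with whatever amount of text each period supplies. That amount may grow by orders of magnitude during a study, and much of the vocabulary may occur only a few times. We ask how small a change in word usage can be detected under these conditions.

Count-based procedures treat words as multinomial observations. A fixed number of categories is considered in [10], a growing number in [18], and text data in [16]. Recently, Milošević and Perović [14] proposed a Pearson-type CUSUM statistic $B^\star$, which scans the months that leave at least a fraction $\varepsilon$ of all words on either side. For a fixed vocabulary, and under a regularity condition that excludes dominating months, its null limit does not depend on how the words are spread over time. Its power is assessed by simulation.

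Optimality is well understood for $T$ Gaussian observations of equal precision. An unknown location then costs a factor involving $\log\log T$. The sharp constant was obtained in [17] in one dimension and in [13] for dense changes in high dimension. Word counts pose a further difficulty, because their variances are unknown and cannot be estimated word by word when the vocabulary is large.

This difficulty has been studied for a known location, under the name of closeness testing. The optimal rates are known for equal samples [1, 4], for unequal samples [2, 6], and for small error probabilities [5]. Sharp constants are known for testing against the uniform distribution [8, 12]. We know of no earlier sharp constant for the $\ell_1$ problem with a large vocabulary and unknown word probabilities, even for equal months.

We obtain this constant for the change-point problem with arbitrary monthly totals. In the notation of the abstract, and provided that $N\to\infty$, the minimax boundary is

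$$
nr^2=\begin{cases}2\,\psi(M/V)\sqrt{V\log N}, & V/\log N\to\infty,\\[2pt] 2\log N, & V/\log N\to0.\end{cases}
$$

In particular, the first expression is asymptotic to $2V\sqrt{\log N/(eM)}$ when $M/V\to0$. Its order is what a combination of [5] and [13] would suggest. The main contribution is the function $\psi$, together with matching lower and upper bounds for every ratio $M/V$.

Several ingredients are borrowed. Random sign perturbations and truncated likelihood ratios are classical [11, 15]. Hiding a change among rare words behind more frequent ones is the idea of the lower bounds in [1, 2, 4]. Weights computed from a separate sample come from [6], and our variance estimator uses the identity behind the Good–Turing estimator [7].

Section 2 formulates the problem and introduces the test. Section 3 establishes the boundary, Section 4 compares it with what trimmed statistics can achieve, and Section 5 concludes.

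## 2 Proposed methodology

We use the following notation:

- $V\ge2$ is the number of word categories, including the residual one (this is $V+1$ in [14]);
- $m_1,\dots,m_T\ge1$ are the deterministic monthly word totals, $M_k=m_1+\dots+m_k$, and $M=M_T$;
- $n_k=\min(M_k,M-M_k)$ is the number of words on the shorter side of a split after month $k$;
- $g=M/V$, $D=\min(M,V)$ and $\Gamma=\sqrt V+V/\sqrt M$;
- $N$ is the number of distinct values of $\lfloor\log_2n_k\rfloor$ among the $k<T$ with $n_k\ge\Gamma$, and $L=\log N$.

These definitions imply
$$
\Gamma\asymp(M+V)\sqrt D/M,\qquad M/\Gamma\ge2^{N-1}\quad(N\ge1).\tag{1}
$$
All quantities may depend on $T$, and limits are taken as $T\to\infty$. The letter $C$ denotes constants that may depend on fixed tuning parameters, but not on $T$ or on the word probabilities.

The $M$ words are independent. Under $H_0$ they have a common, unspecified law $q$. Under $H_1(\delta)$ there is a month $\tau<T$ such that the first $M_\tau$ words have law $p$, the others have law $q$, and $n_\tau\|p-q\|_1^2\ge\delta$. The minimax risk is
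$$
R_T(\delta)=\inf_\varphi\Big\{\sup_{H_0}\mathbb E\varphi+\sup_{H_1(\delta)}\mathbb E(1-\varphi)\Big\},
$$
where $\varphi$ ranges over all randomized tests of the full word sequence. The tests we construct need only monthly counts, since ordering the words of each month at random reproduces the model.

To define $\psi$, let $f_\lambda(y)=e^{-\lambda}\lambda^y/y!$. For a pair $(\lambda,\xi)$ of nonnegative random variables, put
$$
s(y)=\mathbb E[\xi^2f_\lambda(y)],\qquad b(y)=\mathbb E[\lambda^2f_\lambda(y)],\qquad J=\sum_{y\ge0}\frac{s(y)^2}{b(y)},
$$
with $0/0=0$. Here $\lambda$ represents the expected count of a word, and $\xi$ the relative size of its change. Define
$$
\psi(\gamma)=\frac1\gamma\Big(\inf\{J:\ \mathbb E\lambda\le\gamma,\ \mathbb E\xi=1\}\Big)^{-1/2},\qquad \delta_T=2\psi(g)\sqrt{VL}.\tag{2}
$$

In the proofs we pass to subsequences along which $g\to\gamma\in[0,\infty]$. The test has two parameters: a number $\eta\in(0,1/10)$ and a finitely supported function $a_0:\mathbb N_0\to\mathbb N_0$, with $a_0=0$ if $\gamma=\infty$. Put
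$$
a=a_0+a_*,\qquad a_*(y)=\frac1{y+\kappa},\qquad \kappa=\eta^{-1}+\eta g.
$$
Then
$$
a(y)\le\frac{C}{y+M/D}.\tag{3}
$$

To *draw a sample of nominal size $n$* from a set of positions means to read an independent Poisson$(n)$ number of its words and record their counts. Let $X,X',Y$ be drawn from disjoint sets, with nominal sizes $n\le n'$ and $m$. Define
$$
\zeta_w=\Big(\frac{X_w}n-\frac{X'_w}{n'}\Big)^2-\frac{X_w}{n^2}-\frac{X'_w}{n'^2},\qquad Q=\sum_{w=1}^Va(Y_w)\zeta_w,
$$
$$
\hat v=\sum_{w:\,Y_w\ge2}Y_w(Y_w-1)\,a(Y_w-2)^2,\qquad t=\frac xm\Big(\frac1n+\frac1{n'}\Big)\sqrt{2(\hat v+\eta D)}.
$$
A *comparison with multiplier $x$* rejects if $Q>t$. It accepts if one of its sets contains too few words.

**Algorithm 1** (weighted scan with parameters $\eta,a_0$).

1. Draw $X'$ with $n'=\eta M$ from the positions in $(\eta^2M,2\eta M]$. Draw $Y$ with $m=(1-3\eta)M$ from $(2\eta M,M]$.
2. Consider each integer $i$ for which $[(1+\eta)^i,(1+\eta)^{i+1})$ contains some $M_k\in[\Gamma,\eta^2M]$. Draw $X$ with $n=(1+\eta)^{i-1}$ from the positions up to $(1+\eta)^i$, and make a comparison with $x=\sqrt{2(1+\eta)L}$.
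3. Make one central comparison, with weights $a_*$, $x=L^{1/4}$, $n=n'=\eta^2M/2$ and $m=M/4$. Draw $X$ from the first $\eta^2M$ positions, $X'$ from the last $\eta^2M$, and $Y$ from the rest of the second half.
4. Repeat steps 1–3 with time reversed. Reject $H_0$ if any comparison rejects.

## 3 Asymptotic results

We begin with the function $\psi$. If $Y$ is Poisson$(\lambda)$, then $\lambda^k\,\mathbb E[1/((Y+1)\cdots(Y+k))]\le1$. Consequently, for $\kappa\ge2$,
$$
\mathbb E\frac{\lambda^2}{(Y+\kappa)^2}\le\min(1,\lambda/\kappa).\tag{4}
$$

**Proposition 3.1.** *The function $\psi$ is continuous on $(0,\infty)$, and $1<\psi(\gamma)\le1+2/\gamma$. For $\gamma<1$,*
$$
1-\gamma\le\sqrt{e\gamma}\,\psi(\gamma)\le(1+3\sqrt\gamma)(1+\sqrt{e\gamma}).
$$
*In particular, $\delta_T\asymp\Gamma\sqrt L$.*

***Proof.*** Let $Y$ be Poisson$(\lambda)$ given $(\lambda,\xi)$, and let $a$ be any positive function. Two applications of the Cauchy–Schwarz inequality give
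$$
\frac1{\mathbb E[1/a(Y)]}\le\mathbb E[\xi^2a(Y)]=\sum_ya(y)s(y)\le\sqrt{J\,\mathbb E[\lambda^2a(Y)^2]}.
$$
By (4), the choice $a(y)=1/(y+2)$ yields $J^{-1/2}\le\gamma+2$. For $a(y)=\mathbf 1\{y=0\}+\sqrt\gamma/(y+2)$, we have $\mathbb E[1/a(Y)]\le1+3\sqrt\gamma$. Since $\lambda e^{-\lambda}\le1/e$, we also have $(\mathbb E[\lambda^2a(Y)^2])^{1/2}\le\sqrt{\gamma/e}+\gamma$. This proves both upper bounds.

For $\gamma<1$, let $(\lambda,\xi)$ equal $(1,0)$ with probability $\gamma$ and $(0,1/(1-\gamma))$ otherwise. Then $J=e/(\gamma(1-\gamma)^2)$, which gives the stated lower bound.

Next, let $\xi=1$ and $\lambda=\gamma\pm\theta$ with equal probabilities. Then $b/s=\gamma^2+\theta^2+2\gamma\theta h$, where $h=(f_{\gamma+\theta}-f_{\gamma-\theta})/(f_{\gamma+\theta}+f_{\gamma-\theta})$. Here $|h|\le1$, $\sum sh=0$ and $\sum sh^2=O(\theta^2)$. Hence $J=(\gamma^2+\theta^2)^{-1}+O(\theta^4)<\gamma^{-2}$ for small $\theta$, and $\psi(\gamma)>1$.

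Finally, $s$ and $b$ are linear in the law of $(\lambda,\xi)$, and $s^2/b$ is jointly convex. The infimum in (2) is therefore a finite, positive and convex function of $\gamma$, so it is continuous. ∎

### 3.1 Lower bound

We use the truncated second moment method in the following form.

**Lemma 3.2.** *Let $P_1,\dots,P_K$ have likelihood ratios $\mathcal L_1,\dots,\mathcal L_K$ with respect to $P_0$. Suppose that $\max_{j\ne k}\mathbb E_0\mathcal L_j\mathcal L_k\le1+o(1)$ and that $\max_jP_j(\mathcal L_j>H)\to0$ for some $H=o(K)$. Then the total variation distance between $P_0$ and $K^{-1}\sum_jP_j$ tends to zero.*

***Proof.*** The variable $\tilde{\mathcal L}=K^{-1}\sum_j\mathcal L_j\mathbf 1\{\mathcal L_j\le H\}$ differs from $K^{-1}\sum_j\mathcal L_j$ by $o(1)$ in $L^1(P_0)$. Its mean tends to one, and its second moment is at most $H/K+1+o(1)$. Thus $\tilde{\mathcal L}\to1$ in $L^1(P_0)$. ∎

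We also need well separated candidate locations. Reversing time if necessary, we may assume that at least $N/2$ of the scales are attained with $n_k=M_k$. Discard $O(\log L)$ scales at either end, and keep one in every $O(\log L)$ of the others. This gives cumulative totals $\nu_1<\dots<\nu_K$ among the $M_k$ such that
$$
\nu_1\ge\Gamma L^3,\qquad \nu_{j+1}\ge L^3\nu_j,\qquad \nu_K\le M/L^3,\qquad K\ge\frac N{C\log L}.\tag{5}
$$

**Theorem 3.3.** *Suppose that $N\to\infty$ and $V/L\to\infty$. Then $R_T(c\delta_T)\to1$ for every $0<c<1$.*

***Proof.*** We may assume that $g\to\gamma\in[0,\infty]$. Choose $c'<1$ and $\eta>0$ with $c'>c(1+\eta)^2$ and $c'':=c'^2(1+\eta)<1$.

*Step 1: the prior.* We construct a law of $(\lambda,\xi)$ such that, for large $T$,
$$
\mathbb E\xi=1,\quad \mathbb E\lambda\le(1+\eta/2)g,\quad \xi\le C\min(1,\lambda/g),\quad g^2\psi(g)^2J\le1+\eta+o(1),\tag{6}
$$
and such that $\lambda\le C$ if $\gamma<\infty$.

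If $\gamma=\infty$, take $(\lambda,\xi)=(g,1)$, for which $g^2J=1$.

If $\gamma=0$, take $(1,0)$ with probability $g$ and $(\eta g/2,1/(1-g))$ otherwise. Then $s=f_{\eta g/2}/(1-g)$ and $b\ge gf_1$, so $J\le(1+o(1))e/g$. Proposition 3.1 gives (6) in both cases.

If $0<\gamma<\infty$, start with a nearly optimal law in (2) and modify it three times.

- Set $\xi$ to zero outside $\{\lambda\le k,\ \xi\le k\}$ and divide it by its new mean. This multiplies $J$ by at most a factor that tends to one as $k\to\infty$.
- Add $\theta=\eta\gamma/4$ to $\lambda$. Then $s$ becomes the convolution $s*f_\theta$, and the new $b$ is at least $b*f_\theta$. Since $(s*f_\theta)^2\le(b*f_\theta)\,((s^2/b)*f_\theta)$, the value of $J$ does not increase. Now $\xi\le C\min(1,\lambda)$.
- Replace $(\lambda,\xi)$ by $(0,0)$ on $\{\lambda>k'\}$, where $k'\ge k+\theta$. This leaves $s$ unchanged, and $s\le Cb$ uniformly in $k'$. As $\sum s<\infty$, dominated convergence shows that $J$ returns to its previous value when $k'\to\infty$.

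For large $k$ and $k'$, (6) follows from the continuity of $\psi$.

*Step 2: a Poisson experiment.* Define $r_j$ by $\nu_jr_j^2=c'\delta_T$, and put $u_j=\nu_j/M$. By (5), $\max_jr_j\to0$ and $\max_ju_j\le L^{-3}$.

For $w<V$, let $(\lambda_w,\xi_w)$ be independent draws from the prior, and let $\epsilon_w$ be independent uniform signs. Put $\lambda_V=(1+\eta)M-(V-1)\mathbb E\lambda$ and $\xi_V=0$. Each word $w$ occurs according to its own Poisson process on $[0,1]$. Under $P_0$ its rate is $\lambda_w$. Under $P_j$ its rate is $\lambda_w+\epsilon_wgr_j\xi_w$ on $[0,u_j]$ and $\lambda_w$ afterwards. These rates are nonnegative for large $T$. Only the processes are observed.

By Chebyshev's inequality, with probability tending to one,
$$
\sum_w\lambda_w=(1+\eta+o(1))M,\qquad \sum_w\xi_w=(1+o(1))V,\qquad \sum_w\epsilon_w\xi_w=o(V).
$$
On this event, the normalized rates $p^{(j)}$ and $q$ before and after $u_j$ satisfy $\|p^{(j)}-q\|_1\ge(1-o(1))r_j/(1+\eta)$. They therefore belong to $H_1(c\delta_T)$.

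Cut $[0,1]$ at $u_1,\dots,u_K$, and set $\nu_0=0$ and $\nu_{K+1}=M$. The number of words in the $i$th piece is Poisson with mean at least $(1+\eta/2)(\nu_i-\nu_{i-1})$. Every piece thus contains at least $\nu_i-\nu_{i-1}$ words, except with probability at most $\sum_ie^{-\nu_i/C}\to0$. Reading that many words from each piece produces a corpus from the original model. It suffices, then, to verify Lemma 3.2 for $P_0,P_1,\dots,P_K$.

*Step 3: second moments.* We have $\mathcal L_j=\prod_{w<V}\ell_{j,w}$, with independent and identically distributed factors. Fix one word and drop its index. Let $\mathcal F$ be the σ-field of its process, $Z$ its total count, and $X_j$ its count in $[0,u_j]$. Put $\mu_j=u_j\lambda$ and $\rho_j=gr_j\xi/\lambda\le Cr_j$, with $\rho_j=0$ if $\lambda=0$. Then
$$
\ell_j=\mathbb E_0[\Lambda_j\mid\mathcal F],\qquad \Lambda_j=\tfrac12\sum_\pm e^{\mp\mu_j\rho_j}(1\pm\rho_j)^{X_j}.
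$$
We claim that, uniformly in $j<k$,
$$
V\,\mathbb E_0(\ell_j-1)^2\le(2c''+o(1))L,\qquad V\,\mathbb E_0(\ell_j-1)(\ell_k-1)\le o(1),\tag{7}
$$
where the first bound also covers $j=K$.

If $\gamma=\infty$, then $\ell_j=\Lambda_j$. For $j\le k$, we have $\mathbb E_0\ell_j\ell_k=\cosh(\nu_jr_jr_k/V)$. The argument equals $2c'\psi(g)\sqrt{L\nu_j/(V\nu_k)}$, which tends to zero, and (7) follows from (5).

Let $\gamma<\infty$. Write $\Lambda_j-1=\rho_j^2\mathbf 1\{X_j=2\}+E_j$. Apply Taylor's formula to $z\mapsto e^{-\mu_jz}(1+z)^{X_j}$. It shows that $|E_j|/\rho_j^2$ is at most $C\mu_j^2$ if $X_j=0$, at most $C\mu_j$ if $X_j\in\{1,2\}$, and at most $C3^{X_j}$ otherwise. By (6) and the boundedness of $g\psi(g)^2$,
$$
V\,\mathbb E_0E_j^2\le CV\,\mathbb E[\rho_j^4\mu_j^3]\le CVu_j^3g^3r_j^4\le Cu_jL\le CL^{-2}.\tag{8}
$$

Under $P_0$, the posterior law of $(\lambda,\xi)$ depends only on $Z$. The main part of $\ell_j-1$ is therefore $U_j=\mathbf 1\{X_j=2\}\,\mathbb E_0[\rho_j^2\mid Z]$. The identity $f_\lambda(y+2)=\lambda^2f_\lambda(y)/((y+1)(y+2))$ gives
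$$
\mathbb E_0[\rho_j^2\mid Z=y+2]=g^2r_j^2\,\frac{s(y)}{b(y)},\qquad P_0(X_j=2,\ Z=y+2)\le\frac{u_j^2\,b(y)}2.
$$
Consequently,
$$
V\,\mathbb E_0U_j^2\le\tfrac12Vu_j^2g^4r_j^4J=2c'^2g^2\psi(g)^2JL\le(2c''+o(1))L.
$$
For $j<k$, we also have $\mathbb E_0U_jU_k\le(r_k^2/r_j^2)\,\mathbb E_0U_j^2\le L^{-3}\,\mathbb E_0U_j^2$. Since conditional expectation contracts $L^2$, these bounds, (8) and the Cauchy–Schwarz inequality prove (7). In particular, $\mathbb E_0\mathcal L_j\mathcal L_k\le1+o(1)$ for $j\ne k$.

*Step 4: truncation.* The arithmetic–geometric mean inequality gives $\Lambda_j\ge(1-\rho_j^2)^{X_j/2}\ge1-\rho_j^2X_j$. Hence $\ell_j\ge1-X_jG_j$, where $G_j=\mathbb E_0[\rho_j^2\mid\mathcal F]\le Cr_j^2$.

Fix $\theta\in(0,1)$. For large $T$, the event $X_jG_j>\theta$ forces $X_j\ge3$. Markov's inequality and the conditional Jensen inequality yield
$$
P_0(\ell_j<1-\theta)\le C\,\mathbb E_0[X_j(X_j-1)(X_j-2)\rho_j^6]=C\,\mathbb E(\mu_j\rho_j^2)^3\le C(\delta_T/V)^3.
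$$
By (1) and Proposition 3.1,
$$
V\,P_0(\ell_j<1-\theta)\le CL^{3/2}\big(V^{-1/2}+VM^{-3/2}\big)\le CL^{3/2}\big(V^{-1/2}+2^{-N}\big)=o(L).
$$

For $0<\alpha\le1$ and $z\ge0$, we have
$$
z^{1+\alpha}\le1+(1+\alpha)(z-1)+\frac{\alpha(1+\alpha)}{2(1-\theta)}(z-1)^2+\mathbf 1\{z<1-\theta\}.
$$
Together with (7), this gives $\mathbb E_0\mathcal L_j^{1+\alpha}\le N^{\alpha\beta+o(1)}$, where $\beta=(1+\alpha)c''/(1-\theta)$. Choose $\alpha$ and $\theta$ so that $\beta<1$, and take $H=N^{(1+\beta)/2}=o(K)$. Then $P_j(\mathcal L_j>H)\le H^{-\alpha}\,\mathbb E_0\mathcal L_j^{1+\alpha}\to0$ uniformly in $j$. Lemma 3.2 completes the proof. ∎

### 3.2 Upper bound

Throughout this subsection, $N\to\infty$ and $V/L\to\infty$. Algorithm 1 makes at most $CN$ comparisons. In each of them $m\asymp M$ and $n\ge\sqrt D/C$, and each set of positions is at least $1+\eta/2$ times as large as its nominal size. The probability that some set runs out of words thus tends to zero, and we may treat the counts in a comparison as independent Poisson variables.

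Consider a comparison in which $X$ comes from $p$, while $X'$ and $Y$ come from $q$. Write
$$
\lambda_w=mq_w,\qquad a_w=a(Y_w),\qquad d_w=p_w-q_w,\qquad \omega_w=p_w/n+q_w/n'.
$$
The factorial moments of the Poisson law give
$$
\mathbb E[Q\mid Y]=S:=\sum_wa_wd_w^2,\qquad \operatorname{Var}(Q\mid Y)=\sum_wa_w^2\big(2\omega_w^2+4d_w^2\omega_w\big).\tag{9}
$$

Let $v=\sum_w\lambda_w^2a_w^2$. Since $\mathbb E[Y_w(Y_w-1)h(Y_w-2)]=\lambda_w^2\,\mathbb Eh(Y_w)$ for bounded $h$, the variables $v$ and $\hat v$ have a common mean $\bar v$. By (3), $\mathbb E(\lambda_wa_w)^k\le C\min(1,\lambda_w)$ for $2\le k\le6$, and each summand of $\hat v$ is at most $C\mathbf 1\{Y_w\ge2\}$. Moreover, $\sum_w\min(1,\lambda_w)\le D$. Chebyshev's inequality shows that, uniformly in $q$, the event
$$
\mathcal G=\Big\{v\le\hat v+\eta D,\quad \hat v\le\bar v+\eta D,\quad v+\hat v+\sum_w(\lambda_wa_w)^3\le CD\Big\}
$$
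has probability tending to one. Put $\sigma^2=2(1/n+1/n')^2v/m^2$, which is the variance in (9) when $p=q$. On $\mathcal G$,
$$
\sigma\le t/x,\qquad t\asymp\frac{x\sqrt D}{nM}.\tag{10}
$$

**Lemma 3.4.** *For fixed $\eta$ and $a_0$, the rejection probability of Algorithm 1 under $H_0$ tends to zero uniformly in $q$.*

***Proof.*** Only four samples $Y$ are drawn, so we may condition on them and work on $\mathcal G$. By Chebyshev's inequality, each central comparison rejects with probability at most $x^{-2}=L^{-1/2}$.

Consider step 2. We use the inequality of Bikelis [3]: for independent centered variables $\chi_w$ with total variance $\sigma^2>0$, and for $t>0$,
$$
\mathbb P\Big(\sum\chi_w>t\Big)\le1-\Phi(t/\sigma)+Ct^{-3}\sum\mathbb E|\chi_w|^3,
$$
where $\Phi$ is the standard normal distribution function and $C$ is absolute.

With $e=X_w/n-q_w$ and $e'=X'_w/n'-q_w$, we have
$$
\zeta_w=(e^2-X_w/n^2)+(e'^2-X'_w/n'^2)-2ee'.
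$$
For a Poisson$(\mu)$ variable $X$, $\mathbb E((X-\mu)^2-X)^4\le C(\mu^2+\mu^4)$ and $\mathbb E(X-\mu)^4=\mu+3\mu^2$. As $n\le n'$, it follows that $\mathbb E\zeta_w^4\le C(q_w^2/n^6+q_w^4/n^4)$. Since also $\mathbb E\zeta_w^2\le8q_w^2/n^2$, we obtain $\mathbb E|\zeta_w|^3\le C(q_w^2/n^4+q_w^3/n^3)$. Using (10) and $a_w\le CD/M$,
$$
\mathbb P(Q>t\mid Y)\le N^{-1-\eta}+\frac C{x^3}\Big(\frac{\sqrt D}n+\frac1{\sqrt D}\Big).\tag{11}
$$

The values of $n$ belong to a geometric sequence and exceed $\sqrt D/C$, so the terms $\sqrt D/n$ have a bounded sum. If $V\ge N^2$, then $D\ge N^2$ eventually, and the sum of (11) over all comparisons tends to zero.

Suppose now that $V<N^2$. The $O(L)$ comparisons with $n\le N^3$ are still handled by (11), because $x^3\asymp L^{3/2}$. For the others, put $\bar n=n/V>N$. By (1), $D=V$ and $g\ge2^{N-1}/N^2$. With probability tending to one, $Y_w\ge\lambda_w/2$ for all $w$ with $\lambda_w>2g$. On this event, (3) gives $a_w\le C/(Mq_w+g)$ for every $w$. Hence
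$$
\chi_w:=nMa_w\zeta_w\le C\,\frac{(X_w-X'_wn/n')^2}{nq_w+\bar n}.
$$
Bernstein's inequality for Poisson variables implies $\mathbb P(\chi_w>z\mid Y)\le2e^{-z/C}$ for $0\le z\le\bar n$. From $e^z\le1+z+z^2/2+z_+^3e^{z_+}$ we get, for small $\theta>0$,
$$
\mathbb E[e^{\theta\min(\chi_w,\bar n)}\mid Y]\le1+\tfrac12\theta^2\,\mathbb E[\chi_w^2\mid Y]+C\theta^3.
$$
Take $\theta=x^2/(nMt)$. By (10), $\theta\le Cx/\sqrt V\to0$, and the Chernoff bound yields
$$
\mathbb P(Q>t\mid Y)\le\exp\big(-x^2/2+Cx^3/\sqrt V\big)+2Ve^{-N/C}\le N^{-1-\eta+o(1)}.
$$
Summing over at most $CN$ comparisons proves the lemma. ∎

**Theorem 3.5.** *Suppose that $N\to\infty$ and $V/L\to\infty$. Then $R_T(c\delta_T)\to0$ for every $c>1$.*

***Proof.*** We may assume that $g\to\gamma\in[0,\infty]$. Enumerate the admissible pairs $(\eta,a_0)$ with $1/\eta$ an integer. Run Algorithm 1 for the first $K_T$ pairs, and reject if any run rejects. By Lemma 3.4, the size tends to zero if $K_T\to\infty$ slowly enough. It remains to show that every sequence of alternatives has a subsequence along which one fixed pair has power tending to one.

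By symmetry, let $M_\tau\le M/2$, and write $r=\|p-q\|_1$. Since $r\le2$ and $M_\tau r^2\ge c\delta_T$, we have $M_\tau\ge\Gamma$ eventually.

*Step 1: reduction to the mean.* Suppose that a comparison satisfies $S\ge(1+\theta)t$ with probability tending to one, for some fixed $\theta>0$. On $\mathcal G$, (3) and (10) give $\max_wa_w/n^2\le Ct/x$. Since $\omega_w\le q_w(1/n+1/n')+|d_w|/n$,
$$
\Omega^2:=\sum_wa_w^2\omega_w^2\le\sigma^2+2S\max_wa_w/n^2\le CS^2/x.
$$
The variance in (9) is at most $2\Omega^2+4S\Omega=o(S^2)$. The comparison therefore rejects with probability tending to one.

To bound $S$, we use the Cauchy–Schwarz inequality. For any set $\mathcal B$ of words,
$$
S\ge\Big(\sum_{w\in\mathcal B}|d_w|\Big)^2\Big/\sum_{w\in\mathcal B}\frac1{a_w}.\tag{12}
$$
All inequalities below hold with probability tending to one; in particular, $\sum_wY_w\le M$.

*Step 2: central changes.* If $M_\tau>\eta^2M$, use the central comparison. By (12), $S\ge r^2/(M+\kappa V)$. By (1) and (10), $S/t\ge Mr^2/(C\Gamma L^{1/4})\ge L^{1/4}/C$, and Step 1 applies.

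*Step 3: early changes.* If $M_\tau\le\eta^2M$, use the comparison whose interval contains $M_\tau$. It has $n\ge M_\tau/(1+\eta)^2$ and $n/n'\le\eta$. Fix $c_1\in(1,c)$. We show that, for all sufficiently small $\eta$ and a suitable $a_0$,
$$
\frac S{\sqrt{\hat v+\eta D}}\ge\frac{r^2}{c_1\psi(g)M\sqrt V}.\tag{13}
$$
This implies $S/t\ge c(1-3\eta)/(c_1(1+\eta)^{7/2})$, which exceeds one for small $\eta$.

Put $v_0=\sum_w\lambda_w^2\,\mathbb Ea_0(Y_w)^2$. By (4) and Minkowski's inequality, on $\mathcal G$,
$$
\hat v+\eta D\le\min\{(1+2\eta)V,\ 3\eta M\}\ \text{ if }a_0=0,\qquad \sqrt{\hat v+\eta D}\le\sqrt{v_0}+\sqrt M\ \text{ in general}.\tag{14}
$$

*Case $\gamma=\infty$.* Here $a_0=0$, and (12) gives $S\ge r^2/((1+2\eta)M)$. Since $\psi\ge1$, (13) follows from (14) for small $\eta$.

*Case $\gamma=0$.* Take $a_0(y)=k\mathbf 1\{y=0\}$. Then
$$
\sum_w1/a_w\le V/k+(1+\kappa)M=(1+o(1))V/k,\qquad v_0\le k^2M/e.
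$$
The left side of (13) is at least $(1-o(1))\,kr^2/\big((k/\sqrt e+1)V\sqrt M\big)$. Since $\psi(g)\sim(eg)^{-1/2}$, (13) holds for large $k$.

*Case $0<\gamma<\infty$.* Put $\xi_w=V|d_w|/r$. The empirical laws of $(Mq_w,\xi_w)$ have means $(g,1)$, so they converge weakly along a subsequence. For each $\eta$, the empirical laws of $(\lambda_w,\xi_w)$ then converge to the law of a pair $(\lambda,\xi)$ with $\mathbb E\lambda\le\gamma$ and $\mathbb E\xi\le1$. The law of $\xi$ does not depend on $\eta$.

If $\mathbb E\xi<1$, there are $\theta>0$ and sets $\mathcal B$ with $|\mathcal B|=o(V)$ and $\sum_{\mathcal B}|d_w|\ge\theta r$. Indeed, one can take $\mathcal B=\{w:\xi_w>k\}$ with $k\to\infty$ slowly. With $a_0=0$, (12) gives $S\ge\theta^2r^2/(2M)$, while $\hat v+\eta D\le3\eta M$. Thus (13) holds for small $\eta$.

If $\mathbb E\xi=1$, then $J\ge(\gamma\psi(\gamma))^{-2}$ by (2). The supremum of $\sum a_0s/(\sum a_0^2b)^{1/2}$ over finitely supported $a_0:\mathbb N_0\to\mathbb N_0$ equals $\sqrt J$. After multiplying a suitable $a_0$ by a large integer, we therefore have
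$$
\sum_ya_0(y)s(y)>\frac{\big(\sum_ya_0(y)^2b(y)\big)^{1/2}+\sqrt\gamma}{c_1\gamma\psi(\gamma)}.\tag{15}
$$
The function $\lambda\mapsto\lambda^2\sum_ya_0(y)^2f_\lambda(y)$ is bounded and continuous, so $v_0/V\to\sum a_0^2b$. For every $k$, Chebyshev's inequality and weak convergence give, in probability,
$$
\frac{VS}{r^2}\ge\frac1V\sum_wa_0(Y_w)\min(\xi_w,k)^2\longrightarrow\sum_ya_0(y)\,\mathbb E[\min(\xi,k)^2f_\lambda(y)].
$$
The limit increases to $\sum a_0s$ as $k\to\infty$. Now (13) follows from (14), (15) and the continuity of $\psi$. This completes the proof. ∎

**Remark 3.6.** For a given $c$, one run of Algorithm 1 suffices when $M/V\to\infty$ or $M/V\to0$. In the first case the weights are regularized Pearson weights. In the second, the test essentially counts words that occur twice on the short side and never in the rest of the corpus. Words with expected count one produce the most such pairs by chance, which explains the constant $e$.

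### 3.3 Few keywords

The next result covers the fixed vocabulary considered in [14]. Its proof adapts the Gaussian argument, for which see [17].

**Theorem 3.7.** *Suppose that $N\to\infty$ and $V/L\to0$. Then $R_T(2cL)\to1$ for $0<c<1$, and $R_T(2cL)\to0$ for $c>1$.*

***Proof.*** Let $c<1$. Use only two categories, with $q=(1/2,1/2)$ and $p^{(j)}=((1+r_j)/2,(1-r_j)/2)$, where $\nu_jr_j^2=2cL$ and $\nu_j$ is as in (5). For $j<k$,
$$
\mathbb E_0\mathcal L_j\mathcal L_k=(1+r_jr_k)^{\nu_j}\le\exp(2L^{-1/2}).
$$
Since $\max_jr_j\to0$, under $P_j$ the variable $\log\mathcal L_j$ has mean $(c+o(1))L$ and variance $O(L)$. Lemma 3.2 applies with $H=N^{(1+c)/2}$.

Let $c>1$, and choose $\eta<1/10$ with $(1+\eta)^4<c$. For each $i$ in step 2 of Algorithm 1, let $\hat p$ be the empirical law of the first $n=\lfloor(1+\eta)^i\rfloor$ words. Let $\hat q$ be that of the last $n'=\lfloor M/2\rfloor$ words. Reject if some set $A$ of categories satisfies
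$$
\hat p(A)-\hat q(A)>\sqrt{\tfrac12(1+\eta)L\,(1/n+1/n')}.
$$
Add one comparison with $n=\lfloor\eta^2M\rfloor$ and with $\sqrt{VL}$ in place of $L$, and repeat everything with time reversed. By Hoeffding's inequality [9], the size is at most $C2^V(N^{-\eta}+e^{-\sqrt{VL}})\to0$.

Under an alternative with $M_\tau\le M/2$, we have $M_\tau\ge L/2\ge\Gamma$ eventually. Some set $A$ satisfies $p(A)-q(A)\ge\sqrt{cL/(2M_\tau)}$. If $M_\tau\le\eta^2M$, the corresponding threshold is at most $\sqrt{(1+\eta)^4L/(2M_\tau)}$. Otherwise the additional comparison has threshold $o(\sqrt{L/M_\tau})$. In both cases $\hat p(A)-\hat q(A)$ has standard deviation $O(M_\tau^{-1/2})$, so the power tends to one. ∎

**Remark 3.8.** Suppose that $m_1\ge\Gamma$. Equal monthly totals give $N=\log_2T+O(1)$, and hence $L\sim\log\log T$. Totals that grow by a fixed factor per month give $N\asymp T$, and hence $L\sim\log T$. Unlike the null limit of $B^\star$, the detection boundary thus depends on the temporal distribution of the words.

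## 4 Comparison with trimmed statistics

Let $\mathbf C_k$ be the vector of word counts up to month $k$, and let $\varepsilon\in(0,1/2)$. Call a possibly randomized test *trimmed* if it uses the words only through $\mathbf C_T$ and those $\mathbf C_k$ with $\varepsilon\le M_k/M\le1-\varepsilon$. Examples are the test based on $B^\star$ with any deterministic critical value, and its parametric bootstrap version in [14].

**Theorem 4.1.** *Let $n=M_\tau\le\varepsilon M$, $0<r\le1$ and $V'=2\lfloor V/2\rfloor$. For every trimmed test there are $p,q$ with $\|p-q\|_1=r$ and the following property. The power against a change from $p$ to $q$ after month $\tau$ exceeds the null rejection probability under $q$ by at most*
$$
\frac12\Big\{\exp\Big(\frac{n^4r^4}{\varepsilon^2M^2V'}\Big)-1\Big\}^{1/2}.
$$

***Proof.*** Let $q$ be uniform on $V'$ words arranged in pairs. For independent uniform signs $\epsilon_i$, let $p_\epsilon$ give the $i$th pair the probabilities $(1\pm r\epsilon_i)/V'$.

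Put $m=\lceil\varepsilon M\rceil$. A trimmed test is invariant under permutations of the first $m$ words. We may therefore place the $n$ words with law $p_\epsilon$ on a uniformly random subset $I$ of the first $m$ positions. If $(\epsilon',I')$ is an independent copy of $(\epsilon,I)$, the likelihood ratio of this mixture satisfies
$$
\mathbb E_0\mathcal L^2=\mathbb E(1+\rho)^{|I\cap I'|},\qquad \rho=\frac{2r^2}{V'}\sum_i\epsilon_i\epsilon_i'.
$$
By [9, Theorem 4], the mean of a convex function of the hypergeometric variable $|I\cap I'|$ is at most its mean under the binomial law with parameters $n$ and $n/m$. Hence
$$
\mathbb E_0\mathcal L^2\le\mathbb Ee^{\rho n^2/m}=\cosh\Big(\frac{2r^2n^2}{mV'}\Big)^{V'/2}\le\exp\Big(\frac{n^4r^4}{m^2V'}\Big).
$$
The total variation distance is at most $\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}$, and some $\epsilon$ has at most the average power. ∎

For changes in this range, a trimmed test needs $nr^2$ to be at least of order $(\varepsilon M/n)\sqrt V$. Under exponential growth, the factor $\varepsilon M/n$ increases exponentially with the age of the change.

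**Corollary 4.2.** *Fix $V$, $\varepsilon$ and $\varrho>1$, and let $m_i=\lfloor\varrho^i\rfloor$. Suppose that $\varrho^\tau/\log T\to\infty$ and $T-2\tau\to\infty$. The test of Theorem 3.7 detects all changes after month $\tau$ with $\|p-q\|_1=1$, with both error probabilities tending to zero. Against some such change, the power of any trimmed test is at most its size plus $o(1)$.*

***Proof.*** Here $M_\tau\asymp\varrho^\tau$, $M\asymp\varrho^T$ and $L\sim\log T$. Thus $M_\tau/L\to\infty$ and $M_\tau^2/M\to0$, and Theorems 3.7 and 4.1 apply. ∎

## 5 Concluding remarks and outlook

Under the multinomial model, and with $N\to\infty$, we have found the sharp detection boundary for arbitrary monthly totals when $V/\log N$ tends to zero or to infinity. The constant depends on the vocabulary through the average count per word, $M/V$. Since $\psi>1$, the uniform distribution, which gives the constant in the limit $M/V\to\infty$, does not give it at any finite ratio.

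The constant remains undetermined when $V\asymp\log N$ and when $N$ stays bounded. The results of Section 3 are asymptotic in the slowly growing quantity $\log N$, and we make no finite-sample claim for Algorithm 1. When $M/V$ has a finite positive limit, our optimal test combines a slowly growing family of weights; a closed form for $\psi$ and for a single optimal weight would be useful.

The lower bounds remain valid in any model that contains the multinomial one. The upper bounds use the independence of the words and do not cover Dirichlet mixtures. Theorem 4.1 also does not cover critical values obtained by resampling whole documents, since these use more than the trimmed partial sums.
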